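# Robust Identifiability with Few Experiments in Linear Structural Equation Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** The parameters of a bow-free linear structural equation model (LSEM) are generically determined by observational data, but recovering them can amplify errors exponentially. Sankararaman, Louis and Goyal gave a diagonal dominance condition under which this does not happen. We ask how many of the $n$ variables must be manipulated experimentally to make recovery robust without such a condition. For graphs of bounded in-degree, with bounded weights and variances, the answer is $\Theta(n\min\{1,\log K/\log\kappa\})$ in the worst case. Here $\kappa$ is the permitted amplification of small errors, and $K$ bounds the inverses of the local linear systems in the standard recovery algorithm. For constant $K$, manipulating any fixed fraction of the variables therefore gives an amplification independent of $n$, and polynomial amplification needs $\Theta(n/\log n)$ variables. Our algorithm is efficient, tolerates adversarial noise and chooses its experiments adaptively. Adaptivity is necessary: a single batch of experiments must manipulate $\Omega(n)$ variables, even if it is randomized and chosen after seeing the observational data. Finally, for random edge weights the bound on $K$ can be dropped.

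## 1. Introduction

Causal effects can be learned by experiment or by observation. Experiments are reliable but expensive. Observations are cheap, but they must be combined with a model, and the resulting inverse problem may be very sensitive to noise. We study how much of the first resource makes the second reliable.

An LSEM is specified by a mixed graph $G=(V,E,F)$ on $n$ vertices. The directed edges $E$ form an acyclic graph and represent direct effects. The bidirected edges $F$ represent hidden confounding. The observed vector $X$ satisfies
$$X=\Lambda^TX+\eta,$$
where $\Lambda$ is supported on $E$, and $\eta$ is a centered Gaussian vector whose covariance $\Omega$ is supported on $F$ and the diagonal. The covariance of $X$ is
$$\Sigma=(I-\Lambda)^{-T}\Omega(I-\Lambda)^{-1}.$$

The graph is *bow-free* if no pair of vertices is joined by both kinds of edge. In that case $\Sigma$ generically determines $\Lambda$ [4]. The algorithm of Foygel, Draisma and Drton [9] computes $\Lambda$ by solving one small linear system per vertex. Each system uses the solutions of earlier ones, so errors can compound even when every system is well conditioned.

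Sankararaman, Louis and Goyal [15] proved that the compounding is harmless under a diagonal dominance condition, and observed large condition numbers in simulations with dense graphs and large weights. When the inverse problem itself is ill conditioned, no change of algorithm helps. One can instead measure the edges entering a vertex by randomizing its parents, but doing this at every vertex makes no use of the observations. This leads to our question.

> *How many experiments does it take to make a bow-free LSEM robustly identifiable?*

**Our contributions and discussion.** Each of our experiments manipulates a bounded number of variables. Up to a constant, the cost we count is thus the number of manipulated variables. Let $K$ bound the norms of the inverses of the local systems.

1. For every bow-free graph of bounded in-degree, $O(n\log K/\log\kappa)$ adaptively chosen experiments reduce the error amplification to $\kappa$ (Theorem 1). No diagonal dominance is needed. If the observational recovery is already well conditioned, the algorithm performs no experiments.
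2. This number is optimal in $n$, $K$ and $\kappa$, even for much more informative experiments (Theorem 2).
3. If all experiments must be chosen in one batch, polynomial amplification requires $\Omega(n)$ of them (Theorem 3).
4. With independent random weights, $O(n/\log\kappa)$ experiments suffice in expectation, provided the noise covariance of each parent set is nondegenerate (Theorem 4).

The obvious strategy is to place experiments so that they cut every long directed path. It cannot give these bounds, because some graphs of bounded degree retain long paths after any $o(n)$ vertices are removed [16].

Our argument uses a determinant instead. The Jacobian of the recovery equations is block triangular, so its determinant is at least $K^{-O(n)}$ in absolute value, however much the errors compound. Its rows have bounded norm. Consequently only $O(n\log K/\log\kappa)$ of its singular values can be smaller than $1/\kappa$.

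The difficulty is that the equations are nonlinear, and the bad directions depend on the unknown parameters. Theorem 3 shows that the observational data need not reveal them. Our algorithm finds them one at a time, and intervenes while its error is still small enough for linearization to be valid.

**Related work.** Condition numbers in causal inference were introduced by Schulman and Srivastava [17]; see [3, 10] for later work on semi-Markovian models. For LSEMs, the closest papers are [14], on paths, and [15], on general bow-free graphs. Both use observational data only. Experimental design under confounding has been studied as a way to make unidentifiable quantities identifiable [2, 7, 12]. Our models are already identifiable, and the experiments buy stability. We know of no earlier bounds on this trade-off.

Several of our tools come from other areas. The algorithm resembles an extended Kalman filter with variance-triggered measurements [18], with the spectral shift used in $H^\infty$ filtering [11]. Uncertainty-based queries and determinant potentials are standard in online learning and sampling [1, 5, 6]. Counting small singular values by a determinant is the idea behind Lück's approximation theorem [13]. Dörfler et al. [8] encode quadratic equations in the covariance matrix of an LSEM. Our lower bounds adapt this idea so that all the local systems stay well conditioned.

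## 2. Preliminaries

**Notation.** We write $\operatorname{pa}(v)$ for the parents of $v$, $V'$ for the set of vertices that have a parent, and $m=|E|\ge1$. As in [15], a bow-free graph is *$k$-bow-free* if its in-degrees and out-degrees are at most $k$. The norm $\|\cdot\|$ is Euclidean for vectors and spectral for matrices. The least singular value is $\sigma_{\min}$, and $\|A^{-1}\|=\infty$ if $A$ is singular.

Let $x\in\mathbb R^E$ be the vector of true edge weights. For $z\in\mathbb R^E$, let $z_v=(z_{uv})_{u\in\operatorname{pa}(v)}$. We measure an estimate by its root-mean-square error
$$\operatorname{err}(\hat x)=\|\hat x-x\|/\sqrt m .$$

**Definition 1 (Experiment).** An *experiment at $v$* with accuracy $\varepsilon$ returns a vector $y_v$ with $\|y_v-x_v\|_\infty\le\varepsilon$.

To perform it, replace the parents of $v$ by independent standard Gaussians. Their covariances with $X_v$ are then the entries of $x_v$.

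### 2.1 Background from Prior Work

Let $h_v(z)=e_v-\sum_{u\in\operatorname{pa}(v)}z_{uv}e_u$, so that $\eta_v=h_v(x)^TX$. For each edge $u\to v$, define
$$f_{uv}(z)=h_u(z)^T\Sigma\,h_v(z).$$
Bow-freeness gives $f_{uv}(x)=\Omega_{uv}=0$. The equations for the edges entering $v$ can be written as $f_v(z)=b_v(z)-A_v(z)z_v$, where
$$A_v(z)=\big(h_u(z)^T\Sigma e_w\big)_{u,w\in\operatorname{pa}(v)},\qquad b_v(z)=\big(h_u(z)^T\Sigma e_v\big)_{u\in\operatorname{pa}(v)} .$$
These depend only on the blocks $z_u$ with $u\in\operatorname{pa}(v)$. Write $A_v=A_v(x)$ and $b_v=b_v(x)$. The recovery algorithm of [9], in the form analyzed in [15], computes $x_v=A_v^{-1}b_v$ in topological order.

Let $J$ be the $m\times m$ Jacobian of $f$ at $x$. It is block lower triangular with diagonal blocks $-A_v$, and $J^{-1}$ governs the first-order sensitivity of the recovery algorithm. A tilde on $f$, $A$ or $b$ means that $\Sigma$ is replaced by a perturbed matrix $\tilde\Sigma$.

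## 3. Inverse Problem with Adversarial Noise and Experiments

**Model 1.** The graph is known and bow-free. For constants $k,B\ge1$ we assume the following.

- **(A.1) Bounded in-degree.** Every vertex has at most $k$ parents.
- **(A.2) Bounded scale.** $\Sigma_{vv}\le B$ and $|\Lambda_{uv}|\le B$ for all $u,v$.
- **(A.3) Accuracy.** We are given a symmetric matrix $\tilde\Sigma$ with $|\tilde\Sigma_{uv}-\Sigma_{uv}|\le\varepsilon$ for all $u,v$. Experiments have accuracy $\varepsilon$. All errors may be adversarial.

In this section and Section 5, $C,C_0,C_1$ denote constants depending only on $k$ and $B$. The value of $C$ may change from line to line.

**Intuition on the assumptions.** Assumption (A.2) fixes the scale against which $\varepsilon$ is measured. It does not require the weights or the correlations to be small. The matrices $\Sigma$ and $A_v$ may even be singular. Their conditioning affects the number of experiments, but not the error guarantee.

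> **Theorem 1.** There is a deterministic algorithm, using polynomially many arithmetic operations, with the following guarantees under Model 1. Given $\kappa\ge C$, and provided $\varepsilon\le 1/(C\kappa^3m)$:
>
> 1. Its output satisfies $\operatorname{err}(\hat x)\le\kappa\varepsilon$.
> 2. The number of experiments is at most
> $$C\sum_{v\in V'}\min\Big\{1,\ \frac{\log(2+\|A_v^{-1}\|)}{\log\kappa}\Big\}.$$
> 3. If $\|J^{-1}\|\le\kappa/C$, it performs no experiments.

Suppose that every $\|A_v^{-1}\|$ is bounded by a constant. For any fixed $\delta>0$, the theorem gives amplification $e^{O(1/\delta)}$ with $\delta n$ experiments.

For comparison with [15], suppose also that the inputs have relative error $\gamma<n^{-4}$ and that every weight has magnitude at least $1/\lambda$. Take $\varepsilon=B\gamma$ and $\kappa=\sqrt n$. For large $n$, every weight is then recovered with relative error $O(\lambda n\gamma)$ from $O(n/\log n)$ experiments.

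**The algorithm.** Fix $\tau\ge2$ and put $\mu=\tau^{-2}$. The algorithm maintains a linear system $Mz=d$ in the blocks processed so far, its least-squares solution $\hat x$, and the matrix
$$H=M^TM-\mu I .$$
Initially these are empty. For each $v\in V'$ in topological order, it introduces the unknowns $z_v$ and does the following.

1. Compute $\hat A_v=\tilde A_v(\hat x)$ and $\hat b_v=\tilde b_v(\hat x)$. If $\sigma_{\min}(\hat A_v)<1/\tau$, call $v$ *weak*, perform an experiment at $v$, append the equations $z_v=y_v$, and go to Step 4.
2. Otherwise, put $p_v=\hat A_v^{-1}\hat b_v$ and $p=(\hat x,p_v)$, so that $\tilde f_v(p)=0$. Append the linearized equations
$$-D\tilde f_v(p)\,(z-p)=0 .$$
Their coefficient matrix has the form $[\,N_v\ \ \hat A_v\,]$.
3. With $H$ as it was before $v$ was processed, compute
$$W_v=\hat A_v^{-1}\big(I+N_vH^{-1}N_v^T\big)\hat A_v^{-T}.$$
If $\|W_v\|>\tau^2/2$, perform an experiment at $v$ and also append $z_v=y_v$.
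4. Update $H$ and all coordinates of $\hat x$.

Equations are never changed once appended. The analysis rests on two lemmas.

**Lemma 1 (Potential).** The matrix $H$ is positive definite after every vertex. If $q$ experiments are performed in Step 3, then at termination
$$\det H\ \ge\ 2^{-m}\,\tau^{q}\prod_{v\text{ not weak}}(\det\hat A_v)^2 .$$

**Lemma 2 (Accuracy).** Let $C_1=(1+kB)^2+1$. There is a $C_0$ such that, if $\varepsilon\le1/(C_0\tau^3m)$, the following hold after every vertex.

- (a) The true weights satisfy each equation of $Mz=d$ up to an error $C_1\varepsilon$.
- (b) On the processed coordinates, $\|\hat x-x\|\le\rho:=C_1\tau\varepsilon\sqrt{2m}$.
- (c) Every processed vertex has $\|\hat A_v-A_v\|\le1/(2\tau)$. Every row appended in Step 2 is within distance $1/(\tau\sqrt m)$ of the corresponding row of $-J$.

**Proof outline.** Positivity of $H$ says that the linear system amplifies errors by at most $\tau$. This keeps each linearization point close to the truth, so the next equations are accurate as well. Each experiment in Step 3 contributes a factor $\tau$ to $\det H$. Since $M$ has bounded rows, $\det H$ is at most exponential in $m$, and there cannot be many such experiments.

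**Proof of Theorem 1.** Take $\tau=\kappa/(2C_1)$. For $\kappa\ge C$ we have $\tau\ge\sqrt\kappa\ge2$, and both lemmas apply. Part 1 follows from Lemma 2(b).

For part 2, let
$$\ell_v=\min\{\log\kappa,\ \log(2+\|A_v^{-1}\|)\}\ge\log2 .$$
If $v$ is weak, Lemma 2(c) gives $\sigma_{\min}(A_v)<2/\tau$, so $\ell_v\ge\frac12\log\tau$. There are therefore at most $2\sum_v\ell_v/\log\tau$ weak vertices.

If $v$ is not weak, Lemma 2(c) gives $\sigma_{\min}(A_v)\le2\sigma_{\min}(\hat A_v)$. Hence $\|\hat A_v^{-1}\|\le\min\{\tau,2\|A_v^{-1}\|\}$, and
$$|\det\hat A_v|\ge(1+\|\hat A_v^{-1}\|)^{-k}\ge e^{-2k\ell_v}.$$

Each row of $J$ has at most $2k$ nonzero entries, each of magnitude at most $B(1+kB)$. By Lemma 2(c), the at most $2m$ rows of $M$ have bounded norm. The arithmetic-geometric mean inequality gives
$$\det H\le(\operatorname{tr}H/m)^m\le C^m .$$
Comparing with Lemma 1 and using $m\le k|V'|$, we obtain
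$$q\log\tau\le Cm+4k\sum_v\ell_v\le C\sum_v\ell_v .$$
Since $\log\tau\ge\frac12\log\kappa$, part 2 follows.

For part 3, assume $\|J^{-1}\|\le\tau/3$, and suppose that no experiment was performed before $v$. Let $J_v$ be the leading principal submatrix of $J$ that ends with the block of $v$. By triangularity, $J_v^{-1}$ and $-A_v^{-1}$ are submatrices of $J^{-1}$. Thus $\sigma_{\min}(A_v)\ge3/\tau$, and $v$ is not weak.

After Step 2, the matrix $M$ is square and $\|M+J_v\|\le1/\tau$. Hence $M^TM\succeq4\mu I$. The proof of Lemma 1 shows that $W_v$ is a diagonal block of the inverse of a matrix $H^\circ\succeq M^TM-\mu I$. Therefore $\|W_v\|\le\tau^2/3$, and no experiment is performed at $v$. ∎

### 3.1 Proof of Lemma 1

We use induction, giving the empty matrix determinant $1$. Let $H\succ0$ and $H'$ be the matrices before and after processing $v$, and let $k_v=|\operatorname{pa}(v)|$.

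If $v$ is weak, then $H'=\operatorname{diag}(H,(1-\mu)I)$. This is positive definite, and $\det H'\ge2^{-k_v}\det H$.

Otherwise, define
$$R=\begin{pmatrix}I&0\\N_v&\hat A_v\end{pmatrix},\qquad H^\circ=R^T\begin{pmatrix}H&0\\0&I\end{pmatrix}R\succ0 .$$
Then $\det H^\circ=\det H\,(\det\hat A_v)^2$. The last block row of $R^{-1}$ is $\hat A_v^{-1}[\,-N_v\ \ I\,]$, so the last diagonal block of $(H^\circ)^{-1}$ is $W_v$.

Let $\Pi$ be the projection onto the coordinates $z_v$. We have $H'=H^\circ+t\Pi$, where $t=1-\mu$ if an experiment is performed and $t=-\mu$ otherwise. The nonzero eigenvalues of $(H^\circ)^{-1/2}\Pi(H^\circ)^{-1/2}$ are the eigenvalues of $W_v$. Hence $H'\succ0$ exactly when $I+tW_v\succ0$, and
$$\det H'=\det H\,(\det\hat A_v)^2\det(I+tW_v).$$

Without an experiment, $\mu\|W_v\|\le1/2$. Then $I+tW_v\succeq I/2$, and the last factor is at least $2^{-k_v}$. With an experiment, $I+tW_v\succeq I$, and the last factor is at least
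$$1+(1-\mu)\tau^2/2=(\tau^2+1)/2\ge\tau .$$
Multiplying over all vertices proves the lemma. ∎

### 3.2 Proof of Lemma 2

First, (a) implies (b). Indeed, $\hat x-x=M^+(d-Mx)$, where $M^+$ is the pseudoinverse. Lemma 1 gives $\|M^+\|\le\tau$, and $M$ has at most $2m$ rows.

We prove (a) and (c) by induction. The hypothesis on $\varepsilon$ gives
$$\varepsilon\le\rho,\qquad \tau\rho\le\frac{\sqrt2\,C_1}{C_0\,\tau\sqrt m},\qquad \tau\rho^2\le\frac{2C_1^2}{C_0}\,\varepsilon . \tag{1}$$
The constants $C$ below do not depend on $C_0$, which we choose last. In particular, we may assume $\tau\rho\le1$.

Suppose the claims hold before $v$ is processed. The entries of $\hat A_v$ and $\hat b_v$ have the form $h_u(\hat x)^T\tilde\Sigma e_w$. By (b) and Model 1,
$$\|\hat A_v-A_v\|+\|\hat b_v-b_v\|\le C\rho .$$
By (1), this is at most $1/(2\tau)$ for large $C_0$. Equations that come from experiments have error at most $\varepsilon$, so it remains to consider Step 2.

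In that step $\|\hat A_v^{-1}\|\le\tau$. Since $A_vx_v=b_v$,
$$\|p_v-x_v\|=\big\|\hat A_v^{-1}\big[(\hat b_v-b_v)-(\hat A_v-A_v)x_v\big]\big\|\le C\tau\rho .$$
Also $\|p_u-x_u\|\le\rho$ for each parent $u$.

The function $\tilde f_{uv}$ is affine in each of $z_u$ and $z_v$, and it vanishes at $p$. Its exact Taylor expansion is therefore
$$\tilde f_{uv}(x)=D\tilde f_{uv}(p)(x-p)+(x_u-p_u)^T\,\tilde\Sigma_{\operatorname{pa}(u),\operatorname{pa}(v)}\,(x_v-p_v).$$
The left side equals $h_u(x)^T(\tilde\Sigma-\Sigma)h_v(x)$, so its magnitude is at most $(1+kB)^2\varepsilon$. The last term has magnitude at most $C\tau\rho^2$, which is at most $\varepsilon$ by (1). This proves (a).

The only nonzero blocks of the gradient of $\tilde f_{uv}$ at $p$ are $-\tilde\Sigma_{\operatorname{pa}(v),V}\,h_u(p)$ and $-\tilde\Sigma_{\operatorname{pa}(u),V}\,h_v(p)$. Replacing $(\tilde\Sigma,p)$ by $(\Sigma,x)$ changes them by at most $C\tau\rho$. By (1), this is at most $1/(\tau\sqrt m)$, which proves (c). ∎

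**Remark.** The proof uses only the shape of the equations for $v$. There are $|\operatorname{pa}(v)|$ of them, and each reads $g^T\Sigma h_v(z)=0$, where $g$ is a coordinate vector or $h_u(z)$ for an earlier vertex $u$. The general equations of [9] have this shape. Theorem 1 therefore holds for every acyclic half-trek identifiable graph of bounded in-degree, with the ordering and the matrices $A_v$ of [9].

## 4. Lower Bounds

We prove the lower bounds against a stronger kind of experiment. Let $T=(I-\Lambda)^{-1}$ be the matrix of total effects.

**Model 2.** The class $\mathcal C(G,K)$ consists of the LSEMs on $G$ that satisfy (A.2) with $B=5$, have $\Sigma\succ0$, and have $\|A_v^{-1}\|\le K$ for all $v\in V'$. The algorithm receives $\tilde\Sigma$ as in (A.3). It may *probe* a vertex $u$, which reveals row $u$ of $T$ exactly.

**Intuition on the model.** Every member of $\mathcal C(G,K)$ is identifiable from its exact covariance. For $P=\operatorname{pa}(v)$, the identity $T=I+T\Lambda$ gives $x_v=T_{P,P}^{-1}T_{P,v}$. Thus $k$ probes simulate an experiment.

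More generally, setting the variables in $U$ to values $\zeta$ turns $X$ into
$$X+T_{U,V}^T\,T_{U,U}^{-T}(\zeta-X_U).$$
So $\Sigma$ and the probes at $U$ determine the whole interventional distribution.

> **Theorem 2.** There are absolute constants $c_0,K_0>0$ with the following property. Let $K\ge K_0$, $\kappa\ge2$, and
> $$Q=c_0\,n\min\{1,\log K/\log\kappa\}\ge1 .$$
> There is a $4$-bow-free graph $G$ on $n$ vertices such that, for every $0<\varepsilon\le1/(\kappa^3m)$, every adaptive randomized algorithm making at most $Q$ probes has $\operatorname{err}(\hat x)>\kappa\varepsilon$ with probability at least $1/2$ on some instance from $\mathcal C(G,K)$.

> **Theorem 3.** For every $c\ge1$ there is a $\delta>0$ such that, for all large $n$, some $4$-bow-free graph $G$ on $n$ vertices has the following property. Let $\varepsilon=n^{-c}$. Suppose a randomized algorithm reads $\tilde\Sigma$ and then chooses at most $\delta n$ probes at once. On some instance from $\mathcal C(G,K_0)$, it has $\|\hat x-x\|_\infty\ge1/2$ with probability $1-o(1)$.

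By contrast, for $c\ge3$, Theorem 1 recovers every weight in this class to within $O(n^{1-c})$ using $O(n/\log n)$ adaptive experiments.

Both proofs embed an arithmetic circuit in an LSEM. Our circuits are acyclic, have no parallel wires, and have fan-out at most two. A gate is an input $\xi_g$, a multiplication by a constant of magnitude at most $a$, a binary sum, or a binary product. An input vector $\xi$ is *admissible* if all gate values lie in $[-1,1]$.

**Lemma 3 (Circuits).** Let $a\ge1$. For every circuit there is a $4$-bow-free graph $G$, with $\Theta(1)$ vertices assigned to each gate, such that every admissible $\xi$ gives an LSEM on $G$ with the following properties.

1. It belongs to $\mathcal C(G,C_*a^2)$, where $C_*$ is an absolute constant.
2. Its covariance $\Sigma(\xi)$ differs from $\Sigma(0)$ by at most $\|\xi\|_\infty$ in each entry.
3. The value of each gate is the weight of an edge belonging to that gate.
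4. A probe at a vertex assigned to a gate depends only on the values of that gate and its immediate predecessors.

An input followed by $L$ multiplications by constants uses $4L+5$ vertices and $4(L+1)$ directed edges.

**Proof outline.** Repeated multiplication turns an input that is invisible in $\tilde\Sigma$ into a large edge weight. For Theorem 2 we use many disjoint chains of this kind. For Theorem 3, hidden control values select the path along which amplification occurs. A batch of probes can discover this path, but it is then too late to probe it.

**Proof of Theorem 2.** Put $a=\sqrt{K/C_*}$. For large $K_0$, we have $a\ge\max\{4,K^{1/4}\}$. Let
$$L=\lceil2\log(3\kappa)/\log a\rceil,\qquad N=\lfloor n/(4L+5)\rfloor .$$
Since $L=O(\max\{1,\log\kappa/\log K\})$, we have $N\ge2Q$ for small $c_0$.

Apply Lemma 3 to $N$ disjoint chains, each an input followed by $L$ multiplications by $a$. Pad the graph with isolated vertices. Then $m=4(L+1)N$.

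Set $s=3\kappa\varepsilon\sqrt{L+1}\le1$, and give the chains independent uniform inputs $\pm s/a^L$. These are admissible. They have magnitude at most $\varepsilon$, because
$$a^L\ge3\kappa\,2^L\ge3\kappa\sqrt{L+1}.$$
We may therefore supply $\tilde\Sigma=\Sigma(0)$ for every choice of signs.

Fix the algorithm's randomness. At least $N/2$ chains are never probed. Flipping the signs of all unprobed chains changes neither the transcript nor the output. This operation splits the sign vectors into pairs whose weight vectors are at distance at least $2s\sqrt{N/2}$. On at least one member of each pair,
$$\operatorname{err}(\hat x)\ge\frac{s\sqrt{N/2}}{\sqrt{4(L+1)N}}=\frac{3\kappa\varepsilon}{\sqrt8}>\kappa\varepsilon .$$
Averaging over the algorithm's randomness gives the required instance. ∎

**Proof of Theorem 3.** Put $L=\lceil c\log_2n\rceil$. Let $D$ be the graph of Lemma 4 in the appendix, with $\nu=O(L^3)$ vertices and degree at most $\Delta$. Choose an integer $t$, depending only on $c$, such that $(\nu\Delta^L)^{-1/t}\ge n^{-1/2}$. The lemma gives a random directed path on $L$ vertices that avoids any fixed set of at most $\alpha_0\nu/t$ vertices with probability at least $n^{-1/2}$.

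*The circuit.* A *group* consists of a control part and $L$ *blocks*. For each $w\in D$, the control part has an input followed by $L$ doublings, which produce a value $\chi_w$. A further chain of $L$ copying gates delivers $\chi_w$ to the blocks. Each block has its own inputs $\xi_w$ and computes
$$s_w=2\chi_w\Big(\xi_w+\sum_{w'\to w}s_{w'}\Big),\qquad w\in D .$$
This takes $O(1)$ gates for each $w$, including copies of $s_w$ that keep the fan-out at most two. We say that these gates belong to $w$.

Lemma 3, with $a=2$, turns a group into $\Theta(\nu L)$ vertices. Take $N=\Theta(n/(\nu L))$ disjoint groups, and pad to $n$ vertices.

*The inputs.* Independently for each group, draw a path $P=(w_1,\dots,w_L)$. Set the control input of $w$ to $2^{-L}$ if $w\in P$, and to zero otherwise. Then $\chi$ is the indicator of $P$.

In each block, set $\xi_{w_1}=\pm\xi_P$ with an independent uniform sign, and set the other inputs to zero. Off the path, $s_w=0$. For the positive sign, $s_{w_1}=2\xi_P$ and $s_{w_{i+1}}\ge2s_{w_i}$.

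Choose $\xi_P>0$ so that $s_{w_L}=\pm1/2$. Then $\xi_P\le2^{-L}$ and $\xi_P+\sum_i|s_{w_i}|\le1$. Hence the inputs are admissible and have magnitude at most $\varepsilon$. We supply $\tilde\Sigma=\Sigma(0)$.

*The probes.* Fix the algorithm's randomness. The probe set is now fixed, independently of the paths and signs. At least $N/2$ groups receive at most $2\delta n/N$ probes. In each of these, select a block that receives $O(\delta\nu)$ probes.

For a selected block, let $Z\subseteq D$ consist of the vertices whose gates are probed, together with their in-neighbors. For small $\delta$, we have $|Z|\le\alpha_0\nu/t$. Call the block *hidden* if its group's path avoids $Z$. In a hidden block, every probed gate and all its predecessors have value zero. No block feeds a gate outside itself, so no probe depends on the sign of a hidden block.

The selected blocks are hidden independently, each with probability at least $n^{-1/2}$. Since $N/\sqrt n\to\infty$, the number $R$ of hidden blocks tends to infinity in probability.

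Conditional on the paths and all other signs, the output is fixed and the $R$ hidden signs are uniform. Each hidden block contains a weight $s_{w_L}=\pm1/2$. The probability that all these weights are estimated with error less than $1/2$ is at most $2^{-R}$. Averaging completes the proof. ∎

### 4.1 Proof of Lemma 3

*Registers.* Give each input gate a new dummy predecessor. Attach to every wire $(u,g)$ a *register* $r$ with content $t_r$. If $g$ has one incoming wire, its register holds the value of $g$. If $g$ has two, the first register $r_1$ holds the value of the first predecessor, and the second holds the value of $g$.

Let $o$ be the register holding the value of $u$. The register of the wire $(u,g)$ satisfies
$$t_r=\omega+\alpha t_o+\beta t_{r_1}+\pi t_ot_{r_1}, \tag{2}$$
with the following coefficients. Terms with coefficient zero are omitted throughout.

| Wire | $(\omega,\alpha,\beta,\pi)$ |
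|---|---|
| into an input gate | $(\xi_g,0,0,0)$ |
| into a multiplication by $\alpha$ | $(0,\alpha,0,0)$ |
| first wire of a binary gate | $(0,1,0,0)$ |
| second wire of a sum | $(0,1,1,0)$ |
| second wire of a product | $(0,0,0,1)$ |

*The graph.* Create a vertex for each gate, including the dummies, and three vertices $r'',r',r$ for each register. For a wire $(u,g)$ with register $r$, add the edges
$$r''\to r',\qquad r'\to r,\qquad r\to g,\qquad u\to g,$$
with weights $2,\ 1,\ t_r,\ 0$ respectively. Join all remaining pairs by bidirected edges. The graph is $4$-bow-free.

The *gadget* of $g$ consists of $g$ and the vertices of its incoming registers. A dummy is a gadget by itself, and is assigned to its input gate. Edges between gadgets have weight zero, so $T$ is block diagonal by gadgets. Properties 3 and 4 and the size counts follow.

*The covariance.* Within a gadget, let $\Sigma$ be block diagonal. Put $\Sigma_{gg}=1$, and give $(X_{r''},X_{r'},X_r)$ the covariance of
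$$(Z_1,\ \ 2Z_1+Z_2,\ \ Z_1+Z_2+Z_3),$$
where the $Z_i$ are independent standard Gaussians. This block is positive definite, with diagonal entries at most $5$.

For a wire $(u,g)$, set the following entries and their symmetric counterparts:
$$\Sigma_{ur}=\theta,\qquad\Sigma_{ug}=\theta\omega,\qquad\Sigma_{og}=-\theta\alpha .$$
If it is a second wire, also set
$$\Sigma_{ur_1}=-\theta\beta,\qquad\Sigma_{or_1}=\theta\pi .$$
All other entries between gadgets are zero. Distinct wires join distinct pairs of gadgets, so no entry is set twice.

Each row has $O(1)$ entries outside its gadget, each of magnitude at most $\theta a$. Take $\theta=\theta_0/a$ for a small absolute constant $\theta_0\le1$. Then $\Sigma\succ0$. Only the entries $\theta\xi_g$ depend on $\xi$, which gives property 2.

*Membership in the model.* Define $\eta=(I-\Lambda)^TX$. We must check that its covariance vanishes on every directed edge. Inside a register,
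$$\eta_{r''}=Z_1,\qquad\eta_{r'}=Z_2,\qquad\eta_r=Z_3-Z_1 .$$
This settles $r''\to r'$ and $r'\to r$. Moreover, $\eta_r$ is uncorrelated with $X_r$, with $X_g$, and with the other register of $g$. This settles $r\to g$. Finally, by (2),
$$\operatorname{Cov}(\eta_u,\eta_g)=\theta\,(\omega-t_r+\alpha t_o+\beta t_{r_1}+\pi t_ot_{r_1})=0 .$$

*The local systems.* We have $A_{r'}=A_r=1$. List the parents of $g$ with its registers first and its predecessors second. Then
$$A_g=\begin{pmatrix}0&\theta U_1\\ \theta U_2&Y\end{pmatrix},\qquad\|Y\|=O(1).$$
For a gate with one incoming wire, $U_1=U_2=1$. For a binary gate,
$$U_1=\begin{pmatrix}1&-\beta\\0&1\end{pmatrix},\qquad U_2=\begin{pmatrix}1&0\\-\beta-\pi t_o&1\end{pmatrix},$$
where $\beta,\pi,o$ refer to the second wire. Both matrices have bounded inverses. Block inversion gives $\|A_g^{-1}\|=O(\theta^{-2})=O(a^2)$, which is property 1. ∎

## 5. Random Edge Weights

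The bound in Theorem 1 depends on the local systems only through the logarithms of $\|A_v^{-1}\|$. Very little randomness is needed to control these.

**Model 3.** Fix a bow-free graph of in-degree at most $k$. Fix a compatible $\Omega\succeq0$ such that $\omega_v:=\det\Omega_{\operatorname{pa}(v),\operatorname{pa}(v)}>0$ for all $v\in V'$. The edge weights are independent. Each is supported in $[-B,B]$ and has density at most $\phi$. Let $\mathcal E$ be the event that $\Sigma_{vv}\le B$ for all $v$.

> **Theorem 4.** Under Model 3 and (A.3), with $\kappa$ and $\varepsilon$ as in Theorem 1, the total number $q_{\rm tot}$ of experiments satisfies
> $$\mathbb E[q_{\rm tot}\mathbf 1_{\mathcal E}]\le\frac{C}{\log\kappa}\sum_{v\in V'}\Big(\log(4\phi B)+\log^+\frac1{\omega_v}\Big),$$
> where $\log^+t=\max\{0,\log t\}$.

For example, suppose $\Omega$ has unit diagonal, the $\omega_v$ are bounded away from zero, and the weights are uniform on $[-\beta/k,\beta/k]$ for a fixed $0<\beta<1$. By induction, every $X_v$ has standard deviation at most $1/(1-\beta)$. Thus $\mathcal E$ always holds with $B=(1-\beta)^{-2}$, and $O(n/\log\kappa)$ experiments suffice in expectation. Unlike in the random model of [15], the noise correlations need not tend to zero.

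**Proof outline.** If the parents of $v$ have no incoming weights, then $\det A_v=\omega_v$. We restore these weights one at a time. Each one is unlikely to shrink the determinant by much.

### 5.1 Proof of Theorem 4

On $\mathcal E$ we have $\|A_v\|\le C$, and hence $\|A_v^{-1}\|\le C/|\det A_v|$. By Theorem 1, it suffices to bound $\mathbb E\log^+(1/|\det A_v|)$.

Put $P=\operatorname{pa}(v)$. Since $(I-\Lambda)^T\Sigma=\Omega T$, we have $A_v=(\Omega T)_{P,P}$. Let $\lambda_1,\dots,\lambda_s$, with $s\le k^2$, be the weights of the edges whose heads lie in $P$. Let $D_j$ be the value of $\det A_v$ when $\lambda_{j+1},\dots,\lambda_s$ are replaced by zero. Then $D_0=\omega_v$ and $D_s=\det A_v$.

A directed path uses an edge $w\to u$ at most once. Changing its weight from $0$ to $\lambda$ therefore adds the rank-one matrix $\lambda\,Te_we_u^TT$ to $T$. It follows that
$$D_j=D_{j-1}+\lambda_jR_j,$$
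where $D_{j-1}$ and $R_j$ do not depend on $\lambda_j$.

Condition on all weights other than $\lambda_j$, and suppose $D_{j-1}\neq0$. For $t<1/2$, the event $|D_j|\le t|D_{j-1}|$ requires $|R_j|\ge|D_{j-1}|/(2B)$. It then confines $\lambda_j$ to an interval of length at most $4Bt$. Thus
$$\Pr\big[\,|D_j|\le t|D_{j-1}|\,\big]\le4\phi Bt .$$
This also holds for $t\ge1/2$, because $2\phi B\ge1$.

In particular, every $D_j$ is almost surely nonzero. Integrating the tail gives $\mathbb E\log^+|D_{j-1}/D_j|\le1+\log(4\phi B)$. Summing over $j$,
$$\mathbb E\log^+\frac1{|\det A_v|}\le\log^+\frac1{\omega_v}+k^2\big(1+\log(4\phi B)\big).$$
Since $\log(4\phi B)\ge\log2$, the theorem follows. ∎

## 6. Conclusion

We determined, up to constant factors, the worst-case number of variables that must be manipulated to make a bow-free LSEM of bounded in-degree robustly identifiable. With well-conditioned local systems, polynomial amplification costs $\Theta(n/\log n)$ variables adaptively and $\Theta(n)$ in one batch.

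Two questions remain. We do not know whether a constant number of batches can achieve $o(n)$. Also, Theorem 1 needs input accuracy of order $1/m$ even for constant $\kappa$, and it would be useful to know whether this can be relaxed.

## Appendix: Technical Lemma

We use the following theorem of Schnitger [16]. For each fixed $0\le\beta<1$, there are acyclic digraphs $D_j$ of bounded degree, with at most $j2^{j+2}$ vertices, from which $\Omega(j2^j)$ edges must be removed to reduce the depth to $2^{\beta j}$.

**Lemma 4 (Paths avoiding a set).** There are absolute constants $\Delta$ and $\alpha_0>0$ with the following property. For every large $L$, there is an acyclic digraph $D$ with $\nu=O(L^3)$ vertices and degree at most $\Delta$. For every integer $t\ge1$, there is a distribution on directed paths $P$ of $D$ with $L$ vertices such that
$$\Pr[P\cap Z=\emptyset]\ge(\nu\Delta^L)^{-1/t}\qquad\text{whenever }|Z|\le\alpha_0\nu/t .$$

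**Proof.** Take $\beta=1/2$, $j=\lceil2\log_2L\rceil$ and $D=D_j$. Deleting $\alpha_0\nu$ vertices removes at most $\alpha_0\Delta j2^{j+2}$ edges. For small $\alpha_0$, a path on $L$ vertices therefore survives every such deletion.

Consider any distribution on sets $Z$ of size at most $\alpha_0\nu/t$. The union of $t$ independent samples is always avoided by some path on $L$ vertices. There are at most $\nu\Delta^L$ such paths, so
$$1\le\sum_P\Pr_Z[P\cap Z=\emptyset]^t\le\nu\Delta^L\max_P\Pr_Z[P\cap Z=\emptyset]^t .$$
Thus, against every distribution on $Z$, some path avoids $Z$ with probability at least $(\nu\Delta^L)^{-1/t}$. The minimax theorem for finite zero-sum games gives one distribution on paths that achieves this against every $Z$. ∎
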